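# A short proof of static and dynamic mean-variance optimality with stochastic volatility and stochastic interest rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2022) used backward stochastic differential equations (BSDEs) to obtain the static and dynamic optimal mean-variance strategies in a market with a Vasicek short rate and a Cox-Ingersoll-Ross (CIR) volatility factor. We give a short, self-contained proof of these theorems. Once wealth is measured in units of the bond maturing at the horizon, they follow from one supermartingale bound and one martingale identity. The original parameter restriction is replaced by the weaker inequality $15|\lambda\sigma_\alpha|\le\kappa$, which involves neither the horizon nor the interest rate. Two hypotheses that are tacit in the original proof are made explicit, and we show that neither can simply be dropped. Square integrability of the optimal amounts needs a condition on the volatility function, which every 4/2 model satisfies. Dynamic optimality needs the competing controls to be continuous at the initial state.

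**Keywords** Mean-variance portfolio selection · Vasicek interest rate · CIR process · Dynamic optimality · Change of numéraire

**JEL Classification** G11 · C61

## 1 Introduction

The mean-variance problem of Markowitz (1952) asks for the least variable terminal wealth with a prescribed mean. In continuous time it is often treated by linear-quadratic control, following Zhou and Li (2000) and, for bounded random coefficients, Lim and Zhou (2002). Unbounded coefficients require a separate study of the resulting BSDEs; see Shen and Zeng (2015) for a square-root factor and Bian et al. (2025) for stochastic rates and volatility.

Zhang (2022) carried out this programme for a Vasicek rate and a CIR factor. Theorem 4.1 of that paper gives the static optimal strategy and the efficient frontier. Theorem 4.3 gives the dynamic optimal strategy in the sense of Pedersen and Peskir (2017). The proof uses two BSDEs, three changes of measure, the theories of stochastic Lipschitz and quadratic BSDEs, three imported exponential-moment lemmas, a twelfth-moment estimate for stochastic exponentials, and Lagrange duality.

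An older line of work views the problem as a projection in $L^2$, and the structure of our proof comes from there. Hansen and Richard (1987) described the frontier through the return of least second moment. Bajeux-Besnainou and Portait (1998) showed that efficient strategies combine the bond maturing at the horizon with a single rebalanced fund. Changes of numéraire were developed by Geman et al. (1995) and applied to quadratic hedging by Gouriéroux et al. (1998). Our processes $q$ and $qR$ correspond to the opportunity process and the unnormalized variance-optimal density of Černý and Kallsen (2007); see also Černý and Czichowsky (2024). The closest concrete application is Černý and Kallsen (2008), which treats the Heston model by means of the general theory. That theory has its own $L^2$ notion of admissibility and does not supply the fourth moment of the running maximum required here. We use none of its theorems.

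The contributions of this paper are the following. (1) Both theorems of Zhang (2022) are proved without any of the tools listed in the second paragraph. In bond units the short rate leaves the wealth equation and the weight $q$ is at most one. The admissibility estimate and the verification then reduce to two Itô computations, Lemmas 3.3 and 3.4. (2) The parameter restriction is weakened to $15|\lambda\sigma_\alpha|\le\kappa$, so every finite horizon is allowed. (3) We identify the two tacit hypotheses mentioned in the abstract (Proposition 4.4 and Remark 4) and restore a factor missing from the displayed dynamic wealth process (Remark 3).

Section 2 sets out the model. Section 3 solves a quadratic benchmark problem, Sect. 4 deduces the main theorems, and Sect. 5 concludes. Deferred proofs are in Appendix A.

## 2 Formulation of the problem

Fix $0\le t_0<T$. Let $W^0,W^1,W^2$ be independent Brownian motions with their augmented filtration, and put $W=(W^0,W^1)$. Suprema of processes are taken over $[t_0,T]$.

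### 2.1 Financial market

The short rate and the volatility factor start at time $t_0$ from $r_0\in\mathbb R$ and $\alpha_0>0$, and follow

$$
\begin{aligned}
dr_t&=(a-br_t)\,dt-\sigma_r\,dW^0_t,\\
d\alpha_t&=\kappa(\theta-\alpha_t)\,dt+\sigma_\alpha\sqrt{\alpha_t}\,\big(\rho\,dW^1_t+\sqrt{1-\rho^2}\,dW^2_t\big).
\end{aligned}\tag{1}
$$

Here $a,b,\kappa,\theta>0$, $\sigma_r\sigma_\alpha\ne0$, $|\rho|\le1$ and $2\kappa\theta\ge\sigma_\alpha^2$. Thus $\alpha$ stays positive, and each of its moments of positive order is bounded on $[t_0,T]$.

The market prices of risk of $W^0$ and $W^1$ are $\lambda_r>0$ and $\lambda\sqrt{\alpha_t}$, where $\lambda\in\mathbb R$. Besides cash, there is a rollover bond with loading $\sigma_rh_K$ on $W^0$, where $h_K=(1-e^{-bK})/b$ and $K>0$. There is also a stock with loadings $\eta_r\sigma_r$ on $W^0$ and $\sigma(t,\alpha_t)$ on $W^1$. Here $\eta_r\in\mathbb R$, and $\sigma$ is continuous and nowhere zero on $[0,T]\times(0,\infty)$.

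If the amounts $\pi_B$ and $\pi_S$ are held in these two assets, wealth starts from $x_0\in\mathbb R$ and satisfies

$$
dX_t=r_tX_t\,dt+\sigma_r(h_K\pi_B+\eta_r\pi_S)(\lambda_r\,dt+dW^0_t)+\sigma(t,\alpha_t)\pi_S\,(\lambda\sqrt{\alpha_t}\,dt+dW^1_t).\tag{2}
$$

**Definition 1** (*Admissible strategy*) A Markovian strategy $\pi=(\pi_B,\pi_S)(t,\alpha,r,x)$ belongs to $\mathcal A$ if:

1. equation (2) has a pathwise unique solution $X^\pi$;
2. $E\int_{t_0}^T(\pi_B^2+\pi_S^2)\,dt<\infty$;
3. $E\int_{t_0}^T\sigma^2(t,\alpha_t)\pi_S^2\,dt<\infty$;
4. $E\sup|X^\pi|^4<\infty$.

We write $\mathcal A_0\supseteq\mathcal A$ for the class defined by conditions 1, 3 and 4.

The class $\mathcal A$ is that of Zhang (2022). We prove optimality in the larger class $\mathcal A_0$ for every $\sigma$. The optimizer will lie in $\mathcal A$ whenever

$$
E\int_{t_0}^T\frac{\alpha_t^2}{\sigma^4(t,\alpha_t)}\,dt<\infty.\tag{3}
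$$

**Example 1** (*The 4/2 model*) Let $\sigma=c_1\sqrt\alpha+c_2/\sqrt\alpha$, with $c_1,c_2\ge0$ not both zero (Grasselli 2017). Then $\sqrt\alpha/\sigma=\alpha/(c_1\alpha+c_2)\le C(1+\alpha)$, so (3) holds. This covers the Heston and 3/2 models.

### 2.2 Optimization problems

**Definition 2** Given $\xi\in\mathbb R$, the static mean-variance problem is

$$
\text{minimize }\operatorname{Var}(X^\pi_T)\quad\text{subject to}\quad E[X^\pi_T]=\xi.\tag{4}
$$

**Definition 3** (*Dynamic optimality*) A Markovian strategy $\pi^{d*}$ is dynamically optimal if the following holds for every initial state $z=(t,\alpha,r,x)$ with $t_0\le t<T$. Whenever $u\in\mathcal A_0$ is continuous at $z$, with $E_z[X^u_T]=\xi$ and $u(z)\neq\pi^{d*}(z)$, some $w\in\mathcal A_0$ satisfies

$$
w(z)=\pi^{d*}(z),\qquad E_z[X_T^w]=\xi,\qquad \operatorname{Var}_z(X^w_T)<\operatorname{Var}_z(X^u_T).
$$

Admissibility here refers to the initial state $z$.

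**Remark 1** Continuity of $u$ is absent from the definition in Zhang (2022), but is invoked in the proof there (Appendix A.8). In other respects Definition 3 asks for more than the original: it allows competitors from $\mathcal A_0$ and requires $w\in\mathcal A_0$.

We solve (4) through the benchmark problem of minimizing $E[(X^\pi_T-\gamma)^2]$ for a fixed $\gamma\in\mathbb R$.

## 3 Solution to the benchmark problem

The following assumption is in force from now on.

**Assumption 3.1** $15|\lambda\sigma_\alpha|\le\kappa$.

**Remark 2** Assumption 3.4 of Zhang (2022) implies $(276+48\sqrt{33})\lambda^2\le\kappa^2/(2\sigma_\alpha^2)$, hence $33|\lambda\sigma_\alpha|\le\kappa$. It is therefore stronger than Assumption 3.1. It also requires $48\sigma_r^2T<b$, which we do not need.

We first change the unit of account. Set

$$
h(t)=\frac{e^{-b(T-t)}-1}{b},\qquad g(t)=\int_t^T\Big[(a+\sigma_r\lambda_r)h+\tfrac12\sigma_r^2h^2\Big]ds,\qquad \ell=\lambda_r+\sigma_rh,
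$$

and let $D_t=e^{g(t)+h(t)r_t}$ be the Vasicek bond price. Then $D_T=1$. Since $h'=bh+1$, Itô's formula gives

$$
dD_t/D_t=r_t\,dt-\sigma_rh(t)(\lambda_r\,dt+dW^0_t).
$$

By the quotient rule, (2) is equivalent to the following equation for $Y=X/D$:

$$
dY_t=v_t\cdot(dW_t+\vartheta_t\,dt),\qquad \vartheta_t=\big(\ell(t),\lambda\sqrt{\alpha_t}\big),\tag{5}
$$

where

$$
v=D^{-1}\big(\sigma_r(h_K\pi_B+\eta_r\pi_S+hX),\ \sigma\pi_S\big).\tag{6}
$$

Note that $Y_T=X_T$, and that $\pi\mapsto v$ is a bijection at each state.

Next put $k=\kappa+2\rho\lambda\sigma_\alpha$ and $\delta=\big(k^2-(4\rho^2-2)\lambda^2\sigma_\alpha^2\big)^{1/2}$, and define

$$
\psi(t)=-\frac{2\lambda^2\tanh(\delta(T-t)/2)}{\delta+k\tanh(\delta(T-t)/2)},\qquad m=\lambda+\rho\sigma_\alpha\psi,\qquad \beta_t=\big(\ell(t),m(t)\sqrt{\alpha_t}\big).
$$

The solution will be expressed through the two positive processes

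$$
\begin{aligned}
q_t&=\exp\Big\{\psi(t)\alpha_t+\int_t^T(\kappa\theta\psi-\ell^2)\,ds\Big\},\\
R_t&=\exp\Big\{-\int_{t_0}^t\beta\cdot dW-\int_{t_0}^t\big(\beta\cdot\vartheta+\tfrac12|\beta|^2\big)\,ds\Big\}.
\end{aligned}\tag{7}
$$

Thus $R$ solves (5) with $v=-R\beta$ and $R_{t_0}=1$. We write $D_0,q_0$ for the values at $t_0$, and $y_0=x_0/D_0$. In feedback formulas, $D$ and $q$ denote the corresponding functions of the state.

**Lemma 3.2** *The constants $k$ and $\delta$ are positive, $|m-\lambda|\le|\lambda|/5$, and*

$$
\psi'=m^2+\kappa\psi-\tfrac12\sigma_\alpha^2\psi^2,\qquad\psi(T)=0.\tag{8}
$$

*Moreover, $q_T=1$ and $q_t<1$ for $t<T$.*

**Proof** See Appendix A.1. □

**Lemma 3.3** *We have $\sup R\in L^p$ for $1\le p<5$, while $\sup D$ and $\sup D^{-1}$ have moments of all orders.*

**Proof** See Appendix A.2. □

**Lemma 3.4** *If $Y$ solves (5) for some $v$ and $\sup|Y|\in L^2$, then $qRY$ is a martingale. In particular,*

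$$
E[R_T]=E[R_T^2]=q_0,\qquad E[R_TX^\pi_T]=q_0y_0\quad\text{for all }\pi\in\mathcal A_0.\tag{9}
$$

**Proof** See Appendix A.3. □

For a function $G$ of the state, let $\pi[G]$ be the strategy

$$
\pi_S=-\frac{m(t)\sqrt\alpha}{\sigma(t,\alpha)}\,G,\qquad
\pi_B=-\frac{\sigma_rh(t)x+\ell(t)G}{\sigma_rh_K}-\frac{\eta_r}{h_K}\pi_S.\tag{10}
$$

By (6), this is the strategy with $v=-G\beta/D$.

**Proposition 3.5** *For $\gamma\in\mathbb R$, the strategy $\pi^\gamma=\pi[x-\gamma D]$ belongs to $\mathcal A_0$, and to $\mathcal A$ if (3) holds. Its wealth is*

$$
X^\gamma_t=D_t\big(\gamma+(y_0-\gamma)R_t\big).\tag{11}
$$

*Every $\pi\in\mathcal A_0$ satisfies*

$$
E[(X^\pi_T-\gamma)^2]=q_0(y_0-\gamma)^2+E[(X^\pi_T-X^\gamma_T)^2].\tag{12}
$$

*If the last term vanishes, then $X^\pi=X^\gamma$, and $\pi=\pi^\gamma$ along the state process, $dt\otimes dP$-almost everywhere.*

**Proof** See Appendix A.4. □

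## 4 Static and dynamic optimality of the problem

To solve (4), it remains to choose $\gamma$ so that $X_T^\gamma$ has mean $\xi$.

**Theorem 4.1** *Under Assumption 3.1, fix any initial data $(t_0,\alpha_0,r_0,x_0)$ and put*

$$
\gamma^*=\frac{\xi-q_0y_0}{1-q_0}.
$$

*Then $\pi^*=\pi[x-\gamma^*D]$ solves (4) over $\mathcal A_0$, uniquely up to $dt\otimes dP$-null sets. Its wealth $X^*$ is (11) with $\gamma=\gamma^*$, and the efficient frontier is*

$$
V_{MV}=\frac{q_0}{1-q_0}\Big(\frac{x_0}{D_0}-\xi\Big)^2.\tag{13}
$$

*If $\pi^*$ satisfies condition 2 of Definition 1, in particular if (3) holds, then it also solves (4) over $\mathcal A$.*

**Proof** By (9) and (11), $E[X^*_T]=\gamma^*+(y_0-\gamma^*)q_0=\xi$. Let $\pi\in\mathcal A_0$ satisfy $E[X_T^\pi]=\xi$. Subtracting $(\xi-\gamma^*)^2=q_0^2(y_0-\gamma^*)^2$ from (12) gives

$$
\operatorname{Var}(X^\pi_T)=q_0(1-q_0)(y_0-\gamma^*)^2+E[(X^\pi_T-X^*_T)^2].
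$$

The first term on the right equals (13), because

$$
y_0-\gamma^*=\frac{y_0-\xi}{1-q_0}.\tag{14}
$$

Uniqueness and admissibility are part of Proposition 3.5. □

Applying (14) afresh at each state gives the dynamic strategy.

**Theorem 4.2** *Under Assumption 3.1, the strategy*

$$
\pi^{d*}=\pi\Big[\frac{x-\xi D}{1-q}\Big],\qquad t<T,
$$

*is dynamically optimal in the sense of Definition 3. For $t<T$ its wealth is $X^{d*}_t=D_t\big(\xi+(y_0-\xi)N_t\big)$, where*

$$
N_t=\exp\Big\{-\int_{t_0}^t\frac{\beta\cdot dW}{1-q}-\int_{t_0}^t\Big(\frac{\beta\cdot\vartheta}{1-q}+\frac{|\beta|^2}{2(1-q)^2}\Big)ds\Big\}.\tag{15}
$$

*This solution extends continuously to $[t_0,T]$, with $X^{d*}_T=\xi$. If $x_0\le\xi D_0$, then almost surely $X^{d*}_t\le\xi D_t$ for all $t\in[t_0,T]$.*

**Proof** See Appendix A.5. □

**Corollary 4.3** (The 4/2 model) *In Example 1, under Assumption 3.1, we have $\pi^*\in\mathcal A$ and the frontier is (13). The static and dynamic optimal strategies are given by (10), with $G$ as in Theorems 4.1 and 4.2 and*

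$$
\pi_S=-\frac{m(t)\,\alpha}{c_1\alpha+c_2}\,G.
$$

**Proof** Condition (3) was checked in Example 1. Insert $\sigma$ into (10). □

**Remark 3** The functions $g,h$ are those of Zhang (2022), and (8) is the Riccati equation in that paper's system (18). Its remaining symbols are

$$
a(t)=-2h(t),\qquad b(t)=\psi(t),\qquad \phi(t)e^{b(t)\alpha_t+2g(t)}=q_t,\qquad P_t=q_t/D_t^2,\qquad\theta^*=\xi-\gamma^*.
$$

These substitutions turn $\pi^*$, $V_{MV}$ and $\pi^{d*}$ into its formulas (29), (30) and (32). To compare the wealth processes, take $(H,f)=(DR,1)$ or $(H,f)=(DN,1/(1-q))$. The product rule gives

$$
dH/H=r\,dt-(\sigma_rh+f\ell)(\lambda_r\,dt+dW^0)-fm\sqrt\alpha\,(\lambda\sqrt\alpha\,dt+dW^1).
$$

The first choice yields its formula (31). The second yields the linear equation at the end of its Appendix A.8. The solution of that equation contains the factor $\exp\{-\int_{t_0}^t\lambda m\alpha/(1-q)\,ds\}$, which is missing from its displayed formula (33).

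**Remark 4** Continuity cannot be deleted from Definition 3. At a state $z$ with $x=\xi D$, holding the bond $D$ gives variance zero. Changing this control at the single point $z$ leaves its wealth unchanged, and produces a competitor that no $w$ can strictly beat.

Definition 3 does not require $\pi^{d*}$ itself to be admissible. Indeed, (13) and $X_T^{d*}=\xi$ show that $\pi^{d*}\notin\mathcal A_0$ when $x_0\neq\xi D_0$. Convergence to the target was observed for constant coefficients by Pedersen and Peskir (2017).

Zhang (2022) asserts that $\pi^*\in\mathcal A$ for every $\sigma$. The next result, which is not used above, shows that this assertion can fail although the frontier remains correct.

**Proposition 4.4** *Let Assumption 3.1 hold.*

*(i) For every $\sigma$, the infimum of (4) over $\mathcal A$ equals (13).*

*(ii) If $\lambda\ne0$ and $x_0\ne\xi D_0$, there is a continuous $\sigma>0$ for which $\pi^*\notin\mathcal A$ and this infimum is not attained.*

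**Proof** See Appendix A.6. □

## 5 Conclusion

In bond units, the Vasicek-CIR mean-variance problem reduces to the identity $E[R_TX_T]=q_0y_0$. Pythagoras' theorem then gives the static optimum, and uniqueness of that optimum gives dynamic optimality against continuous competitors. The only substantial estimate is the supermartingale bound of Appendix A.2.

We do not claim that the constant in Assumption 3.1 is sharp. The numerical example of Zhang (2022), in which $|\lambda\sigma_\alpha|/\kappa\approx0.53$, satisfies neither that paper's assumption nor ours.

## Appendix A

### A.1 Proof of Lemma 3.2

Assumption 3.1 gives $k\ge13\kappa/15\ge13|\lambda\sigma_\alpha|$, so $k>0$ and $\delta^2\ge k^2-2\lambda^2\sigma_\alpha^2>0$. Hence $-2\lambda^2/k\le\psi\le0$ and $|m-\lambda|\le2|\lambda|/13$.

Equation (8) reads $\psi'=\lambda^2+k\psi+(\rho^2-\frac12)\sigma_\alpha^2\psi^2$. With $y=\tanh(\delta(T-t)/2)$, both sides equal $\lambda^2\delta^2(1-y^2)/(\delta+ky)^2$.

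The claims about $q$ follow from $\psi\le0$, $\psi(T)=0$ and $\ell(T)=\lambda_r>0$. □

### A.2 Proof of Lemma 3.3

Put $c=225\lambda^2/\kappa$, so that $c|\sigma_\alpha|\le15|\lambda|$, and let $U=R^5e^{c\alpha}$. By Itô's formula, the drift of $dU/U$ is

$$
5\ell^2+c\kappa\theta+\alpha\Big[10m^2-5\lambda m-5c\rho\sigma_\alpha m+\tfrac12c^2\sigma_\alpha^2-c\kappa\Big].
$$

Since $|m|\le6|\lambda|/5$, the bracket is at most

$$
(14.4+6+90+112.5-225)\lambda^2\le0.
$$

With $C=5\max\ell^2+c\kappa\theta$, the process $e^{-C(t-t_0)}U_t$ is therefore a positive local supermartingale, hence a supermartingale. As $R^5\le U$, the maximal inequality gives

$$
P(\sup R>y)\le e^{c\alpha_0+CT}\,y^{-5},\qquad y>0.\tag{16}
$$

This proves the first claim.

Gronwall's inequality applied to (1) gives $\sup|r|\le C'(1+\sup|W^0-W^0_{t_0}|)$ for a constant $C'$. The right-hand side has Gaussian tails by the reflection principle. Since $g$ and $h$ are bounded, the second claim follows. □

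### A.3 Proof of Lemma 3.4

Note that $\beta-\vartheta=(0,\rho\sigma_\alpha\psi\sqrt\alpha)$, and put $\nu=\sigma_\alpha\psi\sqrt{(1-\rho^2)\alpha}$. By (8) and Itô's formula,

$$
dq/q=|\beta|^2dt+(\beta-\vartheta)\cdot dW+\nu\,dW^2,\qquad dR/R=-\beta\cdot\vartheta\,dt-\beta\cdot dW.
$$

The relative drift of $qR$ is $|\beta|^2-\beta\cdot\vartheta-\beta\cdot(\beta-\vartheta)=0$, so

$$
d(qR)=qR\,(-\vartheta\cdot dW+\nu\,dW^2).
$$

By (5), the drift of $qRY$ is then $qR\,(v\cdot\vartheta-\vartheta\cdot v)=0$. Since $q\le1$, this local martingale is dominated by $\sup R\cdot\sup|Y|$, which is integrable by Lemma 3.3. It is therefore a martingale.

For (9), take $Y=1$, $Y=R$ and $Y=X^\pi/D$ in turn. Each has a square-integrable supremum, by Lemma 3.3 and condition 4. □

### A.4 Proof of Proposition 3.5

*Admissibility.* Under $\pi^\gamma$, equation (5) becomes the linear equation

$$
d(Y-\gamma)=-(Y-\gamma)\,\beta\cdot(dW+\vartheta\,dt).
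$$

Its unique solution is $Y-\gamma=(y_0-\gamma)R$. This gives condition 1 and (11).

Along the solution, $G=(y_0-\gamma)DR$. Lemma 3.3 and Hölder's inequality give $\sup|G|\in L^4$, and hence condition 4. We have $\sigma^2\pi_S^2=m^2G^2\alpha$, so the Cauchy-Schwarz inequality gives condition 3. Under (3), it also gives $E\int_{t_0}^T\pi_S^2\,dt<\infty$. Condition 2 then follows, because $\pi_B$ is a linear combination of $X^\gamma$, $G$ and $\pi_S$ with bounded coefficients.

*Optimality.* By (9), the difference $X^\pi_T-X^\gamma_T$ is orthogonal in $L^2$ to $R_T$. It is thus orthogonal to $X^\gamma_T-\gamma=(y_0-\gamma)R_T$, whose squared norm is $q_0(y_0-\gamma)^2$. Pythagoras' theorem gives (12).

*Uniqueness.* Suppose $X^\pi_T=X^\gamma_T$. The continuous martingale $qR\,(X^\pi-X^\gamma)/D$ of Lemma 3.4 vanishes at $T$, hence identically. So $X^\pi=X^\gamma$. Taking the quadratic variation of the difference in (5) gives $\int_{t_0}^T|v^\pi-v^\gamma|^2dt=0$. By (6), the two strategies agree almost everywhere. □

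### A.5 Proof of Theorem 4.2

*Optimality.* Let $z=(t,\alpha,r,x)$ and $u$ be as in Definition 3. Let $w$ be the strategy of Theorem 4.1 for the initial state $z$. It is continuous, and $w(z)=\pi^{d*}(z)$ by (14).

Suppose that $\operatorname{Var}_z(X^u_T)\le\operatorname{Var}_z(X^w_T)$. By uniqueness, $u$ and $w$ agree almost everywhere along their common state process. Choose a continuous sample path and times decreasing to $t$ at which they agree. Continuity at $z$ gives $u(z)=w(z)$, a contradiction.

*Wealth.* Under $\pi^{d*}$, equation (5) reads

$$
d(Y-\xi)=-\frac{Y-\xi}{1-q}\,\beta\cdot(dW+\vartheta\,dt).
$$

This equation is linear with continuous coefficients on $[t_0,T)$, so $Y-\xi=(y_0-\xi)N$. Since $N>0$, the stated inequality holds for $t<T$.

*The endpoint.* Let $M_t=\int_{t_0}^t\beta\cdot dW/(1-q)$. Below, $C$ denotes finite random constants. We have

$$
1-q_t\le-\log q_t\le C(T-t),
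$$

and both $\beta_t$ and $\vartheta_t$ tend to $(\lambda_r,\lambda\sqrt{\alpha_T})\ne0$ as $t\uparrow T$. Hence $\langle M\rangle_t\to\infty$, and $\beta\cdot\vartheta>0$ near $T$.

A continuous local martingale whose quadratic variation diverges satisfies $M_t/\langle M\rangle_t\to0$ almost surely, being a time-changed Brownian motion. So (15) gives $N_t\le Ce^{-\langle M\rangle_t/4}\to0$. It also gives

$$
\int_{t_0}^T|v|^2dt=(y_0-\xi)^2\int_{t_0}^TN^2\,d\langle M\rangle<\infty.
$$

Thus (5) holds up to $T$, with $X^{d*}_T=\xi$. □

### A.6 Proof of Proposition 4.4

(i) The lower bound follows from $\mathcal A\subseteq\mathcal A_0$. For the upper bound, take continuous functions $\chi_n:(0,\infty)\to[0,1]$ with compact support and $\chi_n=1$ on $[1/n,n]$. Replace $m$ by $\chi_n(\alpha)m$ in $\beta$ and in (10), and call the resulting version of $R$ in (7) $R^n$.

Appendix A.2 used only the bound $|m|\le6|\lambda|/5$, so (16) holds for $R^n$ uniformly in $n$. On almost every path, $R^n=R$ for large $n$, since $\alpha$ is continuous and positive. Hence $R^n_T\to R_T$ in $L^2$. For large $n$ we may therefore define

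$$
\gamma_n=\frac{\xi-y_0E[R^n_T]}{1-E[R^n_T]}\longrightarrow\gamma^*.
$$

The modified strategy with $G=x-\gamma_nD$ lies in $\mathcal A$, by the admissibility argument of Appendix A.4 and the boundedness of $\chi_n\sqrt\alpha/\sigma$. Its terminal wealth $\gamma_n+(y_0-\gamma_n)R^n_T$ has mean $\xi$ and tends to $X^*_T$ in $L^2$. The variances thus tend to (13).

(ii) For $n\ge1$, put

$$
\mu_n=E\int_{t_0}^T\mathbf 1_{\{n\le\alpha_t<n+1\}}\,(y_0-\gamma^*)^2D_t^2R_t^2\,m^2(t)\,\alpha_t\,dt.
$$

These numbers are finite and do not depend on $\sigma$. They are positive, because $y_0\neq\gamma^*$, $|m|\ge4|\lambda|/5$, and for $t>t_0$ the scaled noncentral chi-square law of $\alpha_t$ has a positive density on $(0,\infty)$.

Choose a continuous $\sigma(\alpha)>0$ with $\sigma^2\le\mu_n$ on $[n,n+1)$ for every $n$. Then

$$
E\int_{t_0}^T(\pi^*_S)^2dt\ge\sum_{n\ge1}1=\infty,
$$

so $\pi^*\notin\mathcal A$. By (i) and Theorem 4.1, a minimizer in $\mathcal A$ would agree with $\pi^*$ almost everywhere. Hence none exists. □
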